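\documentclass[aps,pre,reprint]{revtex4-2}
\usepackage{amsmath,amssymb}

\newcommand{\vres}{{v_\mathrm{res}}}
\newcommand{\vthr}{{v_\mathrm{thr}}}
\newcommand{\vmin}{{v_\mathrm{min}}}
\newcommand{\taum}{{\tau_\mathrm{m}}}
\newcommand{\DT}{{\Delta_\mathrm{T}}}
\newcommand{\Lf}{\mathcal{L}}
\newcommand{\Lb}{\mathcal{L}^\dagger}
\newcommand{\La}{\mathcal{L}_\mathrm{a}}
\newcommand{\Wr}{\mathcal{W}}
\newcommand{\BF}{\mathcal{B}}
\newcommand{\EqRef}[1]{Eq.~\eqref{#1}}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The limits of a `Rosetta stone' for nonlinear integrate-and-fire neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For leaky integrate-and-fire neurons, Vinci and Mattia reduced the coupling between stationary and nonstationary Fokker-Planck modes to boundary data of the adjoint eigenfunctions, and suggested that other models could be treated alike. Here we determine how far this reduction extends for one-dimensional neurons with additive white noise and a finite threshold. We allow any formula that is linear in finitely many point values of the eigenfunction and its derivative, with coefficients rational in the spectral parameter. If the drift is infinitely differentiable and the reset lies above the lower boundary, such a formula for the response to the mean input, at even one working point, forces the drift to be affine. The same holds for the coupling coefficients when the eigenvalues are simple. Examples show that the condition on the reset is needed and that no finite degree of smoothness suffices. Among piecewise smooth drifts, exactly the piecewise affine ones have such formulas on an interval of inputs. We then consider approximate formulas built on the threshold, the reset and a finite reflecting barrier below it. For every nonlinear polynomial drift, the best formula of order $d$ reproduces the transfer function with uniform error $\exp[-\Theta(d\log d)]$. For the exponential neuron the error is $\exp[-d^{1+o(1)}]$.
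\end{abstract}

\maketitle

\section{INTRODUCTION}

A large homogeneous population of integrate-and-fire (IF) neurons can be described by the density $p(v,t)$ of its membrane potentials. In the diffusion approximation each potential obeys
\begin{equation}
dV=[F(V)+\mu]\,dt+\sigma\,dW
\end{equation}
until it reaches the threshold $\vthr$, where a spike is recorded and $V$ restarts from $\vres<\vthr$. The drift $F$ specifies the neuron model, and we call the pair of input moments $(\mu,\sigma)$, with $\sigma>0$, a working point. The density follows a Fokker-Planck equation $\partial_tp=\Lf p$, with stationary solution $\phi_0$ and stationary firing rate $\nu_0$.

Two tools are commonly applied to this equation. Linear response theory gives the transfer function $H_\mu(s)$ from the mean input to the firing rate \cite{Brunel1999,Lindner2001}. The spectral expansion projects $p$ on the modes of $\Lf$, using the eigenvalues $\lambda_n$ and the adjoint eigenfunctions $\psi_n$ \cite{Knight2000,Mattia2002}. A varying input then excites the $n$th mode through the coupling coefficient $c_{n0}=\langle\partial_\mu\psi_n|\phi_0\rangle$, an integral over all potentials.

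Vinci and Mattia \cite{Vinci2021} translated one description into the other and called the translation a `Rosetta stone'. For the leaky (LIF) neuron, $F=-v/\taum$, it removes the integral:
\begin{equation}
c_{n0}=\nu_0\,\frac{\psi_n'(\vthr)-\psi_n'(\vres)}{\lambda_n(\lambda_n+1/\taum)}\,.
\label{eq:LIF}
\end{equation}
The only model-specific ingredient is a particular solution of the linearized equation, taken from \cite{Brunel1999}, and they suggested that the derivation carries over to other IF neurons.

Explicit responses are indeed known for a constant drift \cite{Mattia2002,Fourcaud2002} and for a drift made of two linear pieces \cite{Wei2011}. The standard models of spike initiation, however, are the quadratic (QIF) neuron and the exponential (EIF) neuron,
\begin{equation}
\taum F(v)=-v+\DT\,e^{(v-v_\mathrm{T})/\DT},\qquad \DT>0\,.
\end{equation}
Their response is obtained numerically or in asymptotic regimes \cite{Fourcaud2003,Richardson2007}. The recent operator theory of Ref.~\cite{Falorsi2026} covers general drifts and obtains the response and the couplings from the resolvent. We know of no result that decides when these quantities reduce to boundary data.

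Which neurons, then, have a formula like \EqRef{eq:LIF}, and how closely can the others be approximated by one? Section~\ref{sec:closure} defines a wide class of such formulas and turns their existence into a condition on $\phi_0$. Section~\ref{sec:rigid} shows that, for a smooth drift and a reset above the lower boundary, this condition holds only if $F$ is affine. Section~\ref{sec:approx} gives upper and lower bounds for approximate formulas on a finite voltage range.

\section{Boundary formulas and the stationary density}
\label{sec:closure}

\subsection{Setting}

We neglect the refractory period and choose the voltage unit so that $\sigma^2=2$. With $b=F+\mu$,
\begin{equation}
\Lf f=f''-(bf)',\qquad \Lb f=f''+bf'\,.
\end{equation}
The reset and the threshold are finite. The drift is piecewise smooth, that is, $C^\infty$ up to the ends of each of finitely many intervals. The reset and the break points of $F$ cut $(\vmin,\vthr)$ into open intervals, which we call pieces. At the lower boundary we assume one of the following:
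\begin{itemize}
\item $\vmin\le\vres$ is a finite reflecting barrier;
\item $\vmin=-\infty$, $F(v)\to+\infty$ as $v\to-\infty$, and $F$ and each of its derivatives grow at most polynomially.
\end{itemize}
The LIF, QIF and EIF neurons fit either choice. The density $\phi_0$ is continuous, is positive below $\vthr$ and vanishes at $\vthr$. It solves
\begin{equation}
\phi'=b\phi-S\,,
\label{eq:flux}
\end{equation}
where the flux $S$ is $0$ below the reset and $\nu_0>0$ above it.

Put $\Wr=\exp\int b\,dv$ and $\mathcal H=L^2(\Wr\,dv)$. Let $\psi(v,s)$ be the nonzero $C^1$ solution of $\Lb\psi=s\psi$ with $\psi'(\vmin)=0$, or with $\psi,\psi'\in\mathcal H$ if $\vmin=-\infty$. It is unique up to a factor and can locally be chosen analytic in $s$ (Appendix~\ref{app:A}). Define
\begin{equation}
\begin{split}
N(s)&=\int_\vmin^\vthr\phi_0(v)\,\psi'(v,s)\,dv\,,\\
D(s)&=\psi(\vthr,s)-\psi(\vres,s)\,.
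\end{split}
\end{equation}
The eigenvalues $\lambda_n$ are the zeros of $D$, and an eigenvalue is simple if it is a simple zero. The two quantities of interest have the standard expressions
\begin{equation}
H_\mu(s)=\frac{N(s)}{D(s)}\,,\qquad c_{n0}=\frac{N(\lambda_n)}{\lambda_n}\quad(n\ne0)\,,
\label{eq:Hc}
\end{equation}
where in the second $\psi(\cdot,\lambda_n)$ is normalized as $\psi_n$. The first comes from pairing the linearized Fokker-Planck equation with $\psi$. The second comes from differentiating $\Lb\psi_n=\lambda_n\psi_n$ in $\mu$ and pairing with $\phi_0$.

For $\mathrm{Re}\,s\ge0$, the ratio $\psi(v,s)/\psi(\vthr,s)$ is the Laplace transform of the density of the passage time from $v$ to $\vthr$ \cite{Siegert1951}. By the Riemann-Lebesgue lemma, for real $\omega$,
\begin{equation}
\left|\frac{\psi(v,i\omega)}{\psi(\vthr,i\omega)}\right|\le1,\qquad
\lim_{|\omega|\to\infty}\frac{D(i\omega)}{\psi(\vthr,i\omega)}=1\,.
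\label{eq:FPT}
\end{equation}

\subsection{Equivalent forms of the `Rosetta stone'}

A \emph{boundary formula of order} $d$ is an expression
\begin{equation}
\BF(s)=\sum_j\frac{A_j(s)\,\psi(v_j,s)+B_j(s)\,\psi'(v_j,s)}{P(s)}\,.
\label{eq:BF}
\end{equation}
The nodes $v_j$ are finitely many real points of $[\vmin,\vthr]$, and $A_j$, $B_j$ and $P\neq0$ are complex polynomials of degree at most $d$. Nodes and polynomials may depend in any way on the neuron and on the working point. Equation~\eqref{eq:LIF} has this form.

\begin{lemma}
\label{lem:equiv}
At a given working point the following are equivalent.

(a) $N(s)$ equals a boundary formula.

(b) For some polynomial $P\neq0$,
\begin{equation}
P(\Lf)\,\phi_0'=0\quad\text{on every piece.}
\label{eq:closure}
\end{equation}

(c) A fixed finite-dimensional space of functions contains, for infinitely many $s$, a solution $Q$ of $(s-\Lf)Q=-\phi_0'$ on the pieces.

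If all but finitely many eigenvalues are simple, these are also equivalent to the following.

(d) For some boundary formula, $c_{n0}=\BF(\lambda_n)$ for all but finitely many $n$.
\end{lemma}

When (a)--(c) hold we say that the neuron \emph{has a Rosetta stone} at that working point. Condition (c) describes the method of Refs.~\cite{Brunel1999,Vinci2021}. It covers every ansatz $Q=\sum_i a_i(s)q_i(v)$ with finitely many terms, whatever the functions $a_i$ and $q_i$.

Assume (b) and put
\begin{equation}
Q=-\frac1{P(s)}\,\frac{P(s)-P(\Lf)}{s-\Lf}\,\phi_0'\,.
\label{eq:Q}
\end{equation}
The middle quotient is a polynomial in $s$ and $\Lf$, so (c) holds. Green's identity reads
\begin{equation}
\psi\,(s-\Lf)f=(\psi'f-\psi f'+b\psi f)'\,.
\label{eq:Green}
\end{equation}
With $f=Q$, it turns $N=[\phi_0\psi]-\int\phi_0'\psi\,dv$ into a sum of terms at the ends of the pieces. An end at $-\infty$ contributes nothing, because there $Q$ and $Q'$ are $\Wr$ times functions of polynomial growth, so that the boundary term and its derivative are integrable. This gives (a), and (a) gives (d) by \EqRef{eq:Hc}.

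If (c) holds, there is a nontrivial relation $\sum_i\gamma_iQ(\cdot,s_i)=0$ with distinct $s_i$. Applying $\prod_l(s_l-\Lf)$ gives (b) with $P(s)=\sum_i\gamma_i\prod_{l\ne i}(s_l-s)\neq0$. The remaining implications, (a)$\Rightarrow$(b) and (d)$\Rightarrow$(a), are derived in Appendix~\ref{app:A}. They do not assume that the modes of $\Lf$ are complete.

\section{Neurons with a `Rosetta stone'}
\label{sec:rigid}

\subsection{Two differential equations for the drift}

Every solution of \EqRef{eq:flux} satisfies
\begin{equation}
\Lf\phi'=(b'\phi)'\,.
\label{eq:ladder}
\end{equation}
On a piece where $F$ is affine, $\phi_0'$ is therefore an eigenfunction of $\Lf$ with eigenvalue $F'$. Every piecewise affine drift thus has a Rosetta stone at all working points, the roots of $P$ being its slopes. This accounts for the solved cases recalled in the Introduction.

For a general drift, \EqRef{eq:flux} gives $\Lf(\alpha\phi)=(\Lb\alpha)\phi-2S\alpha'$ for any function $\alpha$. By induction,
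\begin{equation}
\Lf^k\phi'=\alpha_k\phi-S\beta_k\,,
\label{eq:ab}
\end{equation}
where $\alpha_0=b$, $\beta_0=1$ and
\begin{equation}
\alpha_{k+1}=\Lb\alpha_k,\qquad\beta_{k+1}=2\alpha_k'+\Lf\beta_k\,.
\end{equation}
Give the derivative $b^{(i)}$ the weight $i+1$. Then $\alpha_k$ and $\beta_k$ are polynomials in $b$ and its derivatives, homogeneous of weights $2k+1$ and $2k$, and $\alpha_k$ contains $b^{(2k)}$ with coefficient one. For $P=\sum_kp_ks^k$ we write $\alpha_P=\sum_kp_k\alpha_k$ and $\beta_P=\sum_kp_k\beta_k$. Condition \eqref{eq:closure} becomes
\begin{equation}
\begin{split}
\alpha_P&=0\qquad\quad\;(v<\vres)\,,\\
\alpha_P\,\phi_0&=\nu_0\,\beta_P\qquad(v>\vres)\,.
\end{split}
\label{eq:two}
\end{equation}
These are nonlinear differential equations for $b$, of arbitrarily high order. Their analysis rests on the following fact.

\begin{lemma}
\label{lem:key}
If $b$ is smooth on an interval and $\alpha_P=\beta_P=0$ there for some $P\neq0$, then $b$ is affine.
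\end{lemma}

The obstruction can be seen on the scale-invariant drifts $b=a/z$, with $z=v-v_0$ and $a\ne0$. For them
\begin{equation}
\begin{split}
\Lb z^k&=k(k-1+a)\,z^{k-2},\\
\Lf z^k&=(k-1)(k-a)\,z^{k-2}.
\end{split}
\end{equation}
By the first line, $\alpha_d=0$ requires $a\in\{2,4,\dots,2d\}$. The function $\phi=z$ has constant flux, so $\alpha_d=\beta_d=0$ would give $\Lf^d1=0$ by \EqRef{eq:ab}. The second line excludes this when $a>0$. Hence, for complex $a$ and $v_0$ as well,
\begin{equation}
b=\frac{a}{v-v_0},\ a\neq0\quad\Longrightarrow\quad(\alpha_d,\beta_d)\not\equiv(0,0)\,.
\label{eq:nopole}
\end{equation}
A general solution of $\alpha_P=0$ is not known to have only poles as its complex singularities, so \EqRef{eq:nopole} cannot be applied to it directly. Appendix~\ref{app:B} proves Lemma~\ref{lem:key} by working with the algebraic variety of all solutions.

\subsection{Smooth drifts at a single working point}

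Let $F$ be $C^\infty$, let $\vmin<\vres$, and suppose that \EqRef{eq:two} holds. We may take $P$ monic of degree $d\ge1$. Since $\phi_0>0$, each line of \EqRef{eq:two} can be solved for $b^{(2d)}$. Together with \EqRef{eq:flux}, each is an analytic first-order system for $(\phi_0,b,\dots,b^{(2d-1)})$, regular up to and including the reset.

It follows that $b$ is analytic on each side of $\vres$, and that both restrictions continue analytically across it. The two continuations have the same Taylor series because $b$ is $C^\infty$. Thus $b$ is analytic on $(\vmin,\vthr)$, and the first line of \EqRef{eq:two} gives $\alpha_P=0$ everywhere. The second line then gives $\beta_P=0$ above the reset, hence everywhere. Lemma~\ref{lem:key} yields our main result.

\begin{result}
\label{res:1}
Let $F$ be $C^\infty$ and $\vmin<\vres$. The neuron has a Rosetta stone at some working point if and only if $F$ is affine.
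\end{result}

In particular, for QIF and EIF neurons with $\vmin<\vres$, no choice of parameters makes $N$ a boundary formula of any order. The same holds for $c_{n0}$ whenever all but finitely many eigenvalues are simple.

\subsection{Exceptional neurons}

Both hypotheses of Result~\ref{res:1} are needed.

\emph{No finite smoothness suffices.} Fix a working point, a finite $\vmin<\vres$ and $d\ge2$, and let $P=(s+1/\taum)^d$. Above the reset take the LIF drift, which satisfies both \EqRef{eq:closure} and $\alpha_P=0$. Below the reset solve $\alpha_P=0$ starting from $\vres$, with the LIF values of $b,\dots,b^{(2d-2)}$ and a small nonzero value of $b^{(2d-1)}$. By continuous dependence on initial data, the solution reaches $\vmin$. The resulting drift is $C^{2d-2}$, is not piecewise affine, and has a Rosetta stone.

\emph{A reset at the barrier allows analytic exceptions.} For $S=1$, Eqs.~\eqref{eq:flux} and \eqref{eq:ladder} give
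\begin{equation}
\Lf^2\phi'=\left[(b'''+bb''+b'^2)\phi-2b''\right]'\,.
\end{equation}
We set the bracket equal to $-2$ and write $z=v-\vthr$, $\phi=zu$, $b_1=b'$ and $b_2=b''$. The equations become
\begin{equation}
\begin{split}
zu'&=-1-u+zbu,\quad zb'=zb_1,\quad zb_1'=zb_2,\\
zb_2'&=2(b_2-1)/u-z(bb_2+b_1^2)\,.
\end{split}
\end{equation}
By the Briot-Bouquet theorem \cite{Iwasaki1991}, an analytic system $zy'=f(z,y)$ with $f(0,y_0)=0$ has a unique analytic solution through $y_0$ if $\partial_yf(0,y_0)$ has no positive integer eigenvalue. At $(u,b,b_1,b_2)=(-1,0,0,1)$ the eigenvalues are $-1,0,0,-2$. We obtain a real analytic drift with $F''(\vthr)=1$. If $\vres=\vmin$ is close enough to $\vthr$, then $\phi_0=\nu_0\phi$ and \EqRef{eq:closure} holds with $P=s^2$.

\subsection{Piecewise smooth drifts over a range of inputs}

These examples are tuned to one input. The spectral expansion needs its coefficients over a range of inputs, and this requirement removes the exceptions.

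Fix $\sigma$ and a piecewise smooth $F$, and suppose that \EqRef{eq:closure} holds for uncountably many $\mu$. A single degree $d$ then works for uncountably many $\mu$. For $v$ in a piece and $\phi$ solving \EqRef{eq:flux}, the Wronskian of $\phi',\Lf\phi',\dots,\Lf^d\phi'$ at $v$ is a polynomial $\Omega_v(\mu,\phi(v),S)$. It is homogeneous in its last two arguments, and $\Omega_v(\mu,1,0)$ is the Wronskian of $\alpha_0,\dots,\alpha_d$.

We claim that $\Omega_v(\mu,1,0)=0$ for all $\mu$. Below the reset this polynomial has infinitely many roots. Above the reset,
\begin{equation}
\frac{\phi_0(v)}{\nu_0}=u(\mu)=\int_v^\vthr e^{-\mu(x-v)-\int_v^xF}\,dx\,.
\end{equation}
The function $u$ is entire, is positive for real $\mu$, and tends to zero as $\mu\to+\infty$. It is not a polynomial and is therefore transcendental. The entire function $\Omega_v(\mu,u(\mu),1)$ has uncountably many zeros, so it vanishes identically. By transcendence and homogeneity $\Omega_v$ is the zero polynomial, which proves the claim.

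As polynomials in $\mu$, $\alpha_0=\mu+F$ and $\alpha_k=\mu^kF^{(k)}+O(\mu^{k-1})$ for $k\geq1$. The top coefficient of $\Omega_v(\mu,1,0)$ is thus the Wronskian of $1,F',\dots,F^{(d)}$, which must vanish. Smooth functions with zero Wronskian on an interval are linearly dependent on some subinterval \cite{Bocher1901}. Every interval therefore contains one on which $b$ solves a linear equation with constant coefficients, so that $b=\sum_iq_i(v)e^{a_iv}$ with distinct $a_i$ and nonzero polynomials $q_i$. There, at fixed $\mu$, the $\alpha_k$ are analytic with zero Wronskian, hence linearly dependent.

Suppose that some exponent is nonzero, and let $g=q\,e^{av}$ be a term with $|a|$ maximal. All exponents in $\alpha_k$ have modulus at most $(k+1)|a|$, and its term with exponent $(k+1)a$ is $(g\partial_v)^kg\neq0$. The $\alpha_k$ would then be independent. They would also be independent if $b$ were a polynomial of degree $m\ge2$, since then $\deg\alpha_k=m+k(m-1)$. Hence $F''=0$ on a dense set, and by continuity on every piece.

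\begin{result}
\label{res:2}
Let $F$ be piecewise smooth, $\vmin\le\vres$, and $\sigma$ fixed. If $F$ is piecewise affine, the neuron has a Rosetta stone for every $\mu$. Otherwise it has one for at most countably many $\mu$.
\end{result}

\section{Approximate formulas for nonlinear neurons}
\label{sec:approx}

In this section $\vmin<\vres$ is finite, the working point is fixed, and the nodes are $\vmin$, $\vres$ and $\vthr$. The best accuracy at order $d$ is
\begin{equation}
\varepsilon_d=\inf_{\BF\text{ of order }d}\ \sup_{\omega\in\mathbb R}\left|H_\mu(i\omega)-\frac{\BF(i\omega)}{D(i\omega)}\right|\,.
\end{equation}
We normalize $\psi(\vmin,s)=1$. Then $\psi$ and $\psi'$ are entire in $s$ and bounded by $Ce^{C\sqrt{|s|}}$. Here and below, $c$ and $C$ are positive constants that depend only on the neuron and the working point, and may change from line to line.

\subsection{Building an accurate formula}

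Let $F$ be entire. For a large integer $n$, define $r=r_n$ by
\begin{equation}
r\left(1+\max_{|v|\le r}|b(v)|\right)=n\,,
\end{equation}
the maximum being taken over complex $v$. By \EqRef{eq:flux}, the restriction of $\phi_0'$ to either piece extends to an entire function bounded by $C^n$ on $|v|\le r$. Apply Cauchy's estimate on $2n$ nested discs with radii between $r$ and $r/2$. Each derivative costs a factor $4n/r$, and each multiplication by $b$ costs at most $n/r$. Therefore, on both pieces,
\begin{equation}
|\Lf^n\phi_0'|\le C^n(n/r)^{2n}\,.
\label{eq:Cauchy}
\end{equation}
Using \EqRef{eq:Green} $n$ times gives $H_\mu=\BF_1/D+E$, where $\BF_1$ has order $n$ and
\begin{equation}
E(s)=-\frac{1}{s^nD(s)}\int\psi\,\Lf^n\phi_0'\,dv\,,
\end{equation}
the integral being taken piece by piece. By Eqs.~\eqref{eq:FPT} and \eqref{eq:Cauchy}, $|E(i\omega)|\le C^nr^{-2n}$ for $|\omega|\ge n^2$.

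To handle lower frequencies we subtract the poles of $E$. The minimum modulus theorem \cite{Levin1980} states that an entire $f$ with $f(0)=1$ satisfies $\log|f|\ge-C\log\max_{|s|\le12t}|f|$ on some circle $|s|=t'$ with $t\le t'\le2t$. Apply it to $D$ divided by its lowest Taylor term, with $t=n^2$. We get $|D|\ge C^{-n}$ on $|s|=t'$. Since $|D'|\le C^n$ nearby, a bound of the same form holds on an annulus $\big||s|-t'\big|\le C^{-n}$. On that annulus $|E|\le C^nr^{-2n}$.

Let $R$ be the sum of the principal parts of $E$ in $|s|<t'$. By Jensen's formula $D$ has $O(n)$ zeros there, so $R$ is rational of degree $O(n)$. The Cauchy integral of $E$ over the outer edge of the annulus equals $E-R$ for $|s|\le t'$. The one over the inner edge equals $-R$ for $|s|\ge t'$. Both are bounded by $C^nr^{-2n}$, so $|E-R|\le C^nr^{-2n}$ on the whole imaginary axis. Since $\BF_1+RD$ is a boundary formula of order $O(n)$,
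\begin{equation}
\varepsilon_d\le C^n\,r_n^{-2n}\qquad\text{for }d\ge Cn\,.
\label{eq:upper}
\end{equation}

\subsection{The best possible accuracy}

For a polynomial drift of degree $m$ one has $r_n\asymp n^{1/(m+1)}$, and for the EIF neuron $r_n\asymp\log n$. Equation~\eqref{eq:upper} gives the upper bounds below. The lower bounds are derived in Appendix~\ref{app:C}. They hold for every choice of poles and coefficients in \EqRef{eq:BF}.

\begin{result}
\label{res:3}
Let $\vmin<\vres$ be finite, and let the nodes be $\vmin$, $\vres$ and $\vthr$. If $F$ is a polynomial of degree at least two, then for large $d$
\begin{equation}
e^{-Cd\log d}\le\varepsilon_d\le e^{-cd\log d}\,.
\end{equation}
For the EIF neuron and large $d$,
\begin{equation}
e^{-Cd\log d\,\log\log d}\le\varepsilon_d\le e^{-cd\log\log d}\,.
\end{equation}
\end{result}

For the QIF neuron, the least order achieving accuracy $\varepsilon$ at all frequencies is therefore $\Theta[\log(1/\varepsilon)/\log\log(1/\varepsilon)]$.

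\section{Conclusion}

We have determined how far the boundary formula of Ref.~\cite{Vinci2021} for the mean-input coupling extends. Over a range of inputs it extends to the piecewise affine drifts and to no other piecewise smooth drift. For smooth drifts with a reset above the lower boundary, one working point already forces an affine drift. For QIF and EIF neurons on a finite voltage range, approximate formulas exist whose error decays faster than exponentially in their order, and Result~\ref{res:3} limits how much faster.

That affine pieces lead to explicit responses is the content of Refs.~\cite{Brunel1999,Lindner2001,Wei2011}, and \EqRef{eq:Q} generalizes the particular solution used for the LIF neuron. The converse statements and the error bounds are, to our knowledge, new. Classifications of solvable diffusions, such as that of generators with polynomial eigenfunctions \cite{Mazet1997}, constrain a whole family of eigenfunctions. Equation~\eqref{eq:closure} constrains only the function $\phi_0'$, and at zero flux it has nonlinear solutions. An example is the drift $b=2\tanh v$ of Bene\v{s} \cite{Benes1981}, for which $\alpha_1=0$. The rigidity in Result~\ref{res:1} comes from the reset, which makes the same drift carry two different stationary fluxes.

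Some questions remain open. We have not excluded expressions that are nonlinear in the boundary values or have nonrational coefficients. We have not classified the coupling to the input variance, which taken alone is less rigid: for $b=3/(v-v_0)$ the solutions of \EqRef{eq:flux} are combinations of $v-v_0$ and $(v-v_0)^3$, so that $\Lf\phi_0''=0$. Finally, the two exponents for the EIF neuron in Result~\ref{res:3} differ by a factor $\log d$.

\appendix

\section{Derivation of \EqRef{eq:closure} from a boundary formula}
\label{app:A}

Let $\La$ be the self-adjoint operator on $\mathcal H$ defined by the form $-\|f'\|^2$ on functions with $f,f'\in\mathcal H$ and $f(\vthr)=0$. It acts as $\Lb$ and describes absorption without reset. Its resolvent is compact. For $\vmin=-\infty$ this follows from $b\to+\infty$ and the inequality $\int b|f|^2\Wr\,dv\le2\|f\|\|f'\|$, obtained by parts.

Let $e_k$ be an orthonormal eigenbasis of $\La$, with eigenvalues $s_k<0$. For $s$ outside the spectrum we may take
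\begin{equation}
\psi(\cdot,s)=1-s\,(s-\La)^{-1}1\,.
\label{eq:resolvent}
\end{equation}
Two admissible solutions at the same $s$ are proportional, since the constant $\Wr(\psi_1\psi_2'-\psi_1'\psi_2)$ either vanishes at $\vmin$ or is integrable on a half-line. Hence $\psi(\cdot,s_k)\propto e_k$. Expression \eqref{eq:resolvent} equals $1$ at threshold, so it has a simple pole at $s_k$. Multiplying by $s-s_k$ gives an analytic nonzero normalization there.

\emph{(a) implies (b).} To the formula \eqref{eq:BF} associate the functional
\begin{equation}
\begin{split}
T(f)={}&\int\phi_0\,[P(\Lb)f]'\,dv\\
&-\sum_j\left\{[A_j(\Lb)f](v_j)+[B_j(\Lb)f]'(v_j)\right\}.
\end{split}
\label{eq:T}
\end{equation}
Then $T(\psi)=P\,(N-\BF)$. The maps $f\mapsto\int\phi_0f'\,dv$, $f(v_j)$ and $f'(v_j)$ are continuous in the graph norm of $\La$, the first because $\phi_0/\Wr\in\mathcal H$. So $T$ is continuous on the domain of $\La^{d+1}$. Under (a) it vanishes on every $e_k$, and hence on this domain. If $f$ is smooth with compact support in a piece and away from the nodes, then
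\begin{equation}
T(f)=-\int f\,P(\Lf)\phi_0'\,dv\,.
\label{eq:Tlocal}
\end{equation}
This proves \EqRef{eq:closure} away from the nodes, and continuity extends it to the whole piece.

\emph{(d) implies (a).} After absorbing a factor $s$ in $\BF$, we have $T(\psi)=0$ at all but finitely many zeros of $D$. All but finitely many of these zeros are simple. Hence $G=P_1T(\psi)/D$ is entire for some polynomial $P_1\ne0$. It does not depend on the normalization of $\psi$, so we use \EqRef{eq:resolvent}.

A functional continuous in the graph norm has the form $f\mapsto\langle g,(1-\La)f\rangle$ with $g\in\mathcal H$. Therefore $T(\psi)$ and $D$ are combinations, with polynomial coefficients, of $1$ and of functions $\langle g,(s-\La)^{-1}1\rangle$. The latter are Cauchy transforms of finite measures on the real line. In the upper and lower half-planes they are of bounded type, i.e., quotients of bounded analytic functions, and so is $G$. By \EqRef{eq:FPT}, $G$ grows at most polynomially on the imaginary axis.

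Krein's theorem \cite{Rosenblum1994} states that a nonzero entire function of bounded type in both half-planes has exponential type $\max_\pm\limsup_{y\to\infty}y^{-1}\log|G(\pm iy)|$. Thus $G$ has type zero. Having polynomial growth on a line, it is a polynomial by the Phragm\'en-Lindel\"of principle. It follows that $N=\BF+GD/(P_1P)$ is a boundary formula.

\section{Derivation of Lemma~\ref{lem:key}}
\label{app:B}

We compare the equations with their scale-invariant part. This idea is borrowed from the singularity analysis of differential equations \cite{Yoshida1983}.

Take $P$ monic of degree $d\ge1$. Put $y_{2k+1}=\alpha_k$ and $y_{2k+2}=\alpha_k'$ for $0\le k<d$. Each $y_i$ has weight $i$ and equals $b^{(i-1)}$ plus a polynomial in lower derivatives. Hence $\beta_0,\dots,\beta_d$ are polynomials in $y\in\mathbb C^{2d}$. The equation $\alpha_P=0$ becomes
\begin{equation}
y_i'=\begin{cases}y_{i+1}&i\text{ odd},\\ y_{i+1}-y_1y_i&i\text{ even},\end{cases}
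\label{eq:chain}
\end{equation}
with $y_{2d+1}=-\sum_{k<d}p_ky_{2k+1}$. In particular $b$ is analytic.

Let $\delta_P$ be this vector field, viewed as a derivation of $\mathbb C[y]$. Let $\delta$ be the same field with $y_{2d+1}=0$, which raises weights by exactly one. Define
\begin{equation}
\begin{split}
Z&=\{y:\ \delta_P^{\,i}\beta_P=0\ \text{for all }i\ge0\},\\
X&=\{y:\ \delta^i\beta_d=0\ \text{for all }i\ge0\}.
\end{split}
\end{equation}
The trajectory $y(v)$ of our drift lies in $Z$. The points of $X$ are the initial data of local complex solutions of $\alpha_d=\beta_d=0$. Note that $\delta_P^{\,i}\beta_P$ equals $\delta^i\beta_d$ plus terms of weight less than $2d+i$. Let $\ell$ be the $y_1$ axis, which represents the constant drifts.

\subsection{The scale-invariant system has only constant solutions}

We prove that $X\subset\ell$. Call a nonempty algebraic set an invariant cone if it is preserved by the scalings $y_i\mapsto t^iy_i$ and by the local flow of $\delta$. The set $X$ is one. Every invariant cone contains the origin, and its irreducible components are again invariant cones.

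Suppose that $X\not\subset\ell$. Among the irreducible invariant cones contained in $X$ but not in $\ell$, choose $Y$ of least dimension. Let $m\ge2$ be the largest index such that $y_m$ does not vanish identically on $Y$. By \EqRef{eq:chain}, on $Y$,
\begin{equation}
\delta y_m=0\ \ (m\text{ odd}),\qquad\delta y_m=-y_1y_m\ \ (m\text{ even}).
\label{eq:last}
\end{equation}
Thus $Y_0=Y\cap\{y_m=0\}$ is an invariant cone. Its components have dimension $\dim Y-1$ by Krull's principal ideal theorem. Minimality gives $Y_0\subset\ell$, so $\dim Y$ is $1$ or $2$.

\emph{Case $\dim Y=1$.} At a smooth point $y\in Y\setminus\ell$ the field is tangent to the scaling orbit, so $\delta y_i=h\,i\,y_i$ for all $i$ and some $h\in\mathbb C$. By homogeneity the trajectory through this point is $y_i(1-hv)^{-i}$. Its drift $y_1/(1-hv)$ is not constant because $y\notin\ell$. This contradicts \EqRef{eq:nopole}.

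\emph{Case $\dim Y=2$, $m=2$.} Then $Y$ is the whole $(y_1,y_2)$ plane. It contains the trajectory of $b=2/v$, for which $\alpha_1=0$. This again contradicts \EqRef{eq:nopole}.

\emph{Case $\dim Y=2$, $m\ge3$.} Consider the rational function $g=y_{m-1}/y_m$ on $Y$. It is nonzero, since $y_{m-1}\equiv0$ would give $y_m\equiv0$ by \EqRef{eq:chain}. We show that $g$ has no pole on the normalization $\tilde Y$ of $Y$.

By Seidenberg's theorem \cite{Seidenberg1966}, a derivation of a Noetherian domain containing $\mathbb Q$ preserves its integral closure. So $\delta$ is regular on $\tilde Y$. Let $\Sigma\subset\tilde Y$ be an irreducible curve on which $y_m$ vanishes, with local ring $\mathcal O$ and uniformizer $\pi$. The map $\tilde Y\to Y$ is finite and $Y_0\subset\ell$, so $\Sigma$ maps onto $\ell$. Thus $y_1$ is nonconstant on $\Sigma$, while $y_2,\dots,y_m$ vanish there.

Any nonzero rational function is $f=u\,\pi^{\mathrm{ord}f}$ with $u$ a unit of $\mathcal O$, and
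\begin{equation}
\delta f/f=\delta u/u+(\mathrm{ord}f)\,\delta\pi/\pi\,.
\end{equation}
Taking $f=y_m$ and using \EqRef{eq:last} shows that $\delta\pi/\pi\in\mathcal O$. Hence $\delta$ induces a derivation of the function field of $\Sigma$. That derivation kills $y_1$, because $\delta y_1=y_2$. It is therefore zero, since the field is algebraic over $\mathbb C(y_1)$. Consequently $\delta u/u$ vanishes on $\Sigma$, and
\begin{equation}
(\delta f/f)|_\Sigma=\kappa\,\mathrm{ord}f,\qquad\kappa=(\delta\pi/\pi)|_\Sigma\,.
\end{equation}
If $m$ is odd, \EqRef{eq:last} gives $\kappa=0$, and \EqRef{eq:chain} gives
\begin{equation}
\frac1g\Big|_\Sigma=\Big(\frac{\delta y_{m-1}}{y_{m-1}}+y_1\Big)\Big|_\Sigma=y_1\neq0\,.
\end{equation}
If $m$ is even, $\kappa\,\mathrm{ord}\,y_m=-y_1$, so $\kappa\ne0$. Since $m-1\ge2$, the order of $y_{m-1}$ is positive, and
\begin{equation}
\frac1g\Big|_\Sigma=\frac{\delta y_{m-1}}{y_{m-1}}\Big|_\Sigma=\kappa\,\mathrm{ord}\,y_{m-1}\neq0\,.
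\end{equation}
In both cases $g$ has no pole along $\Sigma$.

A rational function on a normal surface with no polar curve is regular. So $g$ is integral over $\mathbb C[Y]$, and hence bounded on bounded subsets of $Y\setminus Y_0$. But $g$ has weight $-1$ and diverges along a generic scaling orbit as it approaches the origin. This contradiction proves $X\subset\ell$.

\subsection{Return to the full system}

Let a sequence in $Z$ tend to infinity. Rescale its points by $y_i\mapsto y_i/t^i$, with $t=\max_i|y_i|^{1/i}$. The lower-weight terms in the equations of $Z$ disappear in the limit, so every accumulation point is a nonzero point of $X\subset\ell$. Hence
\begin{equation}
y_1\to\infty\ \text{ and }\ y_2=o(y_1^2)\quad\text{as }y\to\infty\text{ in }Z\,.
\label{eq:infinity}
\end{equation}

Let $\Gamma\subset Z$ be the Zariski closure of the trajectory $y(v)$. It is irreducible because the trajectory is analytic. By \EqRef{eq:infinity} the fibers of $y_1$ on $\Gamma$ are bounded algebraic sets, hence finite. So $\dim\Gamma\le1$.

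Suppose that $y_2=b'$ is not constant. Then $\Gamma$ is a curve on which $y_2$ is unbounded. By \EqRef{eq:infinity}, on some branch at infinity it has a Puiseux expansion
\begin{equation}
y_2=h\,y_1^\gamma+\text{lower powers},\qquad h\ne0,\quad0<\gamma<2\,.
\end{equation}
On this branch $\delta_P=y_2\,d/dy_1$ and $\Lb=\delta_P^2+y_1\delta_P$. If $f$ has leading exponent $\eta>0$, then $y_1\delta_Pf$ has leading exponent $\eta+\gamma$, while that of $\delta_P^2f$ is at most $\eta+2\gamma-2<\eta+\gamma$. By induction $\alpha_k$ has leading exponent $1+k\gamma$. These exponents are distinct, which contradicts $\alpha_P=0$. Therefore $b'$ is constant.

\section{Derivation of the lower bounds in Result~\ref{res:3}}
\label{app:C}

Put $\Lambda=d\log d$ for a polynomial drift and $\Lambda=d\log d\,\log\log d$ for the EIF neuron. Write $\|P\|=\sum_k|p_k|$. Fix a closed interval $I\subset(\vmin,\vres)$ and an open disc $\mathbb D$ about the origin containing $[\vmin,\vthr+1]$.

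\subsection{Size of $\alpha_P$}

We first show that, for $\deg P\le d$ and large $d$,
\begin{equation}
\sup_{\mathbb D}|\alpha_P|\le d^{Cd}\|P\|,\quad\int_I|\alpha_P|^2dv\ge e^{-C\Lambda}\|P\|^2.
\label{eq:size}
\end{equation}

For $b=av^m+\cdots$ with $m\geq2$, put $r=d^4$ and
\begin{equation}
\Big\|\sum_if_iv^i\Big\|_*=\sum_i|f_i|\,r^i\,.
\end{equation}
If $f$ has degree $n\ge1$, then
\begin{equation}
\|\Lb f\|_*\le\frac nr\Big(\frac nr+\|b\|_*\Big)\|f\|_*\,,
\end{equation}
while the norm of the leading monomial is multiplied by exactly $n|a|r^{m-1}$.

For the EIF neuron, $b$ is an affine function plus $ae^{v/\DT}$. Then $\alpha_k$ is a polynomial in $v$ and $e^{v/\DT}$ of total degree $k+1$, and we call its term in $e^{(k+1)v/\DT}$ the leading monomial. Put $r=4\DT\log d$ and
\begin{equation}
\Big\|\sum_{i,l}f_{il}v^ie^{lv/\DT}\Big\|_*=\sum_{i,l}|f_{il}|(2r)^ie^{lr/\DT}.
\end{equation}
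If $f$ has total degree $n$, then
\begin{equation}
\|\Lb f\|_*\le\frac n\DT\Big(\frac n\DT+\|b\|_*\Big)\|f\|_*\,,
\end{equation}
while the norm of the leading monomial is multiplied by exactly $(n/\DT)\,a\,e^{r/\DT}$.

In both cases, for $n\le Cd$, the first factor is at most $1+Cd^{-3}$ times the second. Let $M_k$ be the leading monomial of $\alpha_k$. It follows that, for $k\le d$,
\begin{equation}
\|\alpha_k-M_k\|_*\le Cd^{-2}\|M_k\|_*,\quad1\le\|M_k\|_*\le d^{Cd}.
\end{equation}
This gives $|\alpha_P|\le d^{Cd}\|P\|$ on $|v|\le10r$, and in particular the first bound in \EqRef{eq:size}.

Now take the circle $|v|=r$ in the polynomial case, and the segment $v=r+iy$, $|y|\le\pi\DT$, in the EIF case. There $|f|\le\|f\|_*$, and the $M_k$ are distinct Fourier modes of modulus $\|M_k\|_*$. The maximum of $|\alpha_P|$ there is thus at least
\begin{equation}
(1-C/d)\max_k|p_k|\,\|M_k\|_*\ge\frac{\|P\|}{2(d+1)}\,.
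\label{eq:far}
\end{equation}

It remains to transfer this bound to $I$. In the polynomial case $\alpha_P$ has degree $O(d)$, and Bernstein's inequality gives $\max_{|v|=r}|\alpha_P|\le(Cr)^{Cd}\max_I|\alpha_P|$. In the EIF case, consider $I$ and the ellipses with foci at its ends and major semiaxes $3r$ and $9r$. The first ellipse encloses the segment, and the second lies in $|v|\le10r$. The three-circles theorem, after the Joukowski map, bounds \EqRef{eq:far} by $(\max_I|\alpha_P|)^\vartheta(d^{Cd}\|P\|)^{1-\vartheta}$, with $\vartheta\asymp1/\log r$. In both cases $\max_I|\alpha_P|\ge e^{-C\Lambda}\|P\|$. Since $|\alpha_P'|\le d^{Cd}\|P\|$ on $I$, the second bound in \EqRef{eq:size} follows.

\subsection{Testing an approximate formula}

Let $\BF$ have order $d$ and uniform error $\varepsilon<\infty$. We drop its term in $\psi'(\vmin)=0$. We then scale $P$, $A_j$ and $B_j$ so that the moduli of all their coefficients sum to one.

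With $T$ as in \EqRef{eq:T}, $T(\psi)$ is an entire function of $s$ of order at most $1/2$. On the imaginary axis it is bounded by $\varepsilon|PD|$. Apply the Phragm\'en-Lindel\"of principle to $T(\psi)(1\pm s)^{-d}e^{-C\sqrt{\pm s}}$ in the half-planes $\pm\mathrm{Re}\,s\ge0$. For all complex $s$ we obtain
\begin{equation}
|T(\psi)|\le\varepsilon\,C^d(1+|s|)^d\,e^{C\sqrt{|s|}}\,.
\end{equation}

Now let $\La$ be the absorbing operator on the longer interval $[\vmin,\vthr+1]$. Its eigenpairs, indexed by $k\geq1$, satisfy $-s_k\asymp k^2$, $|e_k|+|e_k'|\le Ck$ and $e_k=e_k(\vmin)\psi(\cdot,s_k)$. The last display and a direct estimate of \EqRef{eq:T} give
\begin{equation}
|T(e_k)|\le(Ck)^{2d+1}\min(1,\varepsilon e^{Ck})\,.
\end{equation}

Let $K\ge d+2$ be an integer. For a fixed compact interval and a fixed neighborhood of it, there is a smooth cutoff $0\le\chi\le1$ that equals one on the interval, is supported in the neighborhood, and obeys $|\chi^{(i)}|\le(CK)^i$ for $i\le2K$ \cite{Hormander1990}. We use test functions $f=\chi u$, with $u$ analytic and $|u|\le1$ on $\mathbb D$. Since $b$ is analytic, Leibniz's rule and induction on $l$ give
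\begin{equation}
|\partial_v^i(\Lb)^lf|\le C^l(CK)^{2l+i}\qquad(2l+i\le2K)\,.
\label{eq:Leibniz}
\end{equation}
If $f$ lies in the domain of $\La^K$, then $|\langle e_k,f\rangle|\le C\min[1,(C_0K/k)^{2K}]$ for a constant $C_0$. Splitting the eigenfunction expansion of $f$ at $k=\lceil eC_0K\rceil$ yields
\begin{equation}
|T(f)|\le\tau\equiv(CK)^{2d+2}\left(\varepsilon e^{CK}+e^{-K}\right).
\label{eq:tau}
\end{equation}

We apply this bound twice. First let $\chi$ equal one on $I$, with support in $(\vmin,\vres)$, and let $u(v)=\overline{\alpha_P(\bar v)}/\sup_{\mathbb D}|\alpha_P|$. Equations~\eqref{eq:Tlocal} and \eqref{eq:ab} give $T(f)=-\int f\alpha_P\phi_0\,dv$. Hence $\int_I|\alpha_P|^2dv\le C\tau\sup_{\mathbb D}|\alpha_P|$, and \EqRef{eq:size} gives
\begin{equation}
\|P\|\le e^{C\Lambda}\tau\,.
\end{equation}

Next let $\chi$ equal one near a node $v_j$ and vanish near the other nodes and near $\vthr+1$. Expand the solution of $\Lb u=su$ with $(u,u')=(1,0)$ at $v_j$ as $\sum_ku_ks^k$. Cauchy's estimate on $|s|=1$ gives $|u_k|\le C$ on $\mathbb D$. Moreover $\Lb u_k=u_{k-1}$ with $u_{-1}=0$, $u_k(v_j)=\delta_{k0}$ and $u_k'(v_j)=0$. Thus $f=\chi u_k$ lies in the domain of $\La^K$, even when $v_j=\vmin$, and the sum in \EqRef{eq:T} equals the $k$th coefficient of $A_j$. For $v_j\neq\vmin$, the data $(0,1)$ select the coefficients of $B_j$ in the same way. By Eqs.~\eqref{eq:Leibniz} and \eqref{eq:tau}, every such coefficient has modulus at most $C\tau+(CK)^{2d+1}\|P\|$.

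Adding all coefficients gives
\begin{equation}
1\le e^{C\Lambda}K^{Cd}\left(\varepsilon e^{CK}+e^{-K}\right).
\end{equation}
Choose $K=\lceil C_1\Lambda\rceil$. For large $d$ we have $K\le d^2$, so $K^{Cd}\le e^{2C\Lambda}$. If $C_1$ is large enough, the term with $e^{-K}$ contributes at most $1/2$. We conclude that $\varepsilon\ge e^{-C\Lambda}$, which proves both lower bounds.

\begin{thebibliography}{99}
\bibitem{Brunel1999} N. Brunel and V. Hakim, Neural Comput. \textbf{11}, 1621 (1999).
\bibitem{Lindner2001} B. Lindner and L. Schimansky-Geier, Phys. Rev. Lett. \textbf{86}, 2934 (2001).
\bibitem{Knight2000} B. W. Knight, Neural Comput. \textbf{12}, 473 (2000).
\bibitem{Mattia2002} M. Mattia and P. Del Giudice, Phys. Rev. E \textbf{66}, 051917 (2002).
\bibitem{Vinci2021} G. V. Vinci and M. Mattia, \emph{A `Rosetta stone' for the population dynamics of spiking neuron networks}, arXiv:2111.03621 (2021).
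\bibitem{Fourcaud2002} N. Fourcaud and N. Brunel, Neural Comput. \textbf{14}, 2057 (2002).
\bibitem{Wei2011} W. Wei and F. Wolf, Phys. Rev. Lett. \textbf{106}, 088102 (2011).
\bibitem{Fourcaud2003} N. Fourcaud-Trocm\'e, D. Hansel, C. van Vreeswijk, and N. Brunel, J. Neurosci. \textbf{23}, 11628 (2003).
\bibitem{Richardson2007} M. J. E. Richardson, Phys. Rev. E \textbf{76}, 021919 (2007).
\bibitem{Falorsi2026} L. Falorsi, G. V. Vinci, and M. Mattia, \emph{Spectral theory for population density dynamics of spiking neurons with refractoriness}, arXiv:2607.20699 (2026).
\bibitem{Siegert1951} A. J. F. Siegert, Phys. Rev. \textbf{81}, 617 (1951).
\bibitem{Iwasaki1991} K. Iwasaki, H. Kimura, S. Shimomura, and M. Yoshida, \emph{From Gauss to Painlev\'e} (Vieweg, 1991), Chap.~4.
\bibitem{Bocher1901} M. B\^ocher, Trans. Am. Math. Soc. \textbf{2}, 139 (1901).
\bibitem{Levin1980} B. Ya. Levin, \emph{Distribution of Zeros of Entire Functions} (AMS, 1980), Chap.~I, Theorem~11.
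\bibitem{Mazet1997} O. Mazet, in \emph{S\'eminaire de Probabilit\'es XXXI}, Lecture Notes in Mathematics 1655 (Springer, 1997), p.~40.
\bibitem{Benes1981} V. E. Bene\v{s}, Stochastics \textbf{5}, 65 (1981).
\bibitem{Rosenblum1994} M. Rosenblum and J. Rovnyak, \emph{Topics in Hardy Classes and Univalent Functions} (Birkh\"auser, 1994), Chap.~6.
\bibitem{Yoshida1983} H. Yoshida, Celest. Mech. \textbf{31}, 363 (1983).
\bibitem{Seidenberg1966} A. Seidenberg, Pacific J. Math. \textbf{16}, 167 (1966).
\bibitem{Hormander1990} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. (Springer, 1990), Sec.~1.4.
\end{thebibliography}

\end{document}
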